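# The Risk of the Horseshoe Estimator at Every Sparse Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

The horseshoe estimator multiplies each observation by a "significance weight." This paper asks how much better the weights could be chosen by an oracle who knows the signal and may use any nondecreasing weight function. For normal means with known unit variance, we find the first-order answer along every sparse sequence of mean vectors, with no condition on signal strength. The quadratic risk of the fully Bayes horseshoe is asymptotic to the oracle risk, plus the number of large signals, plus one. The same formula holds for the two-group model with a fixed Strawderman–Berger slab and a uniform prior on the inclusion probability, so the two procedures have asymptotically equal risk at every sparse signal. Setting an estimate to zero when its weight is below one half removes half of the excess. We also give an oracle inequality for the horseshoe that holds in every dimension, and show that the two-group model has unbounded risk when its slab scale is given the usual Cauchy prior.

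**Keywords:** compound decisions; normal scale mixtures; oracle inequality; spike and slab; thresholding.

## 1 Introduction

### 1.1 The question

Let $y\sim N(\theta,I)$ have dimension $p$, and let $\theta$ be estimated under quadratic loss. The horseshoe estimator of Carvalho, Polson and Scott (2008) has the form $\hat\theta_i=w_iy_i$. Those authors read $w_i\in[0,1]$ as a significance weight, and declare a signal when $w_i\ge1/2$. Their case rests largely on tables of risk ratios, in which the horseshoe is nearly tied with a two-group mixture model.

A table can cover only a few kinds of signal. We ask how much better the weights could be chosen by someone who knew $\theta$, and whether the two-group model ever comes closer to that ideal.

Call any nondecreasing $w:[0,\infty)\to[0,1]$ a *monotone weight*. With $Z\sim N(0,1)$ and $Y=\mu+Z$, define

$$
r(\mu,w)=E\{Yw(|Y|)-\mu\}^2,\qquad R^*(\theta)=\inf_w\sum_{i=1}^p r(\theta_i,w).
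$$

This oracle may use linear shrinkage, hard or soft thresholding, or the Bayes rule for any centred scale mixture of normals, all tuned to the true $\theta$.

We compare it with two models in which $(\theta_i\mid\omega_i)\sim N(0,\omega_i^2)$:

$$
\begin{aligned}
\text{one-group:}\quad&\omega_i=\tau\lambda_i, &&\tau\sim C^+(0,1);\\
\text{two-group:}\quad&\omega_i=\xi_i\lambda_i, &&(\xi_i\mid\rho)\sim\mathrm{Ber}(\rho),\quad\rho\sim\mathrm{Unif}(0,1).
\end{aligned}
$$

The $\lambda_i$ are independent with a fixed density $h$. Except in Section 5, we assume:

**(T)** $\log\lambda_i$ has a log-concave density, and $\lambda^{1+a}h(\lambda)\to c_h\in(0,\infty)$ as $\lambda\to\infty$, for some $a\in(0,2)$.

The horseshoe, Cauchy and Strawderman–Berger priors satisfy (T) with $a=1$. So does the slab of Carvalho et al. (2008) at any fixed scale, including the quasi-Cauchy slab of Johnstone and Silverman (2004).

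Put $\kappa_i=1/(1+\omega_i^2)$ and $w_i=E(1-\kappa_i\mid y)$. For $0\le\gamma<1$, let $R_\gamma(\theta)$ be the risk of

$$
\hat\theta_i^\gamma=w_iy_i\,1(w_i\ge\gamma).
$$

Thus $R=R_0$ is the risk of the posterior mean.

### 1.2 The risk formula

Define

$$
d=\sum_i\min(\theta_i^2,1),\qquad L=\log\frac{p}{1+d},\qquad s=\#\{i:\theta_i^2>L\}.
$$

A sequence of vectors is *sparse* if $L\to\infty$, that is, if $p\to\infty$ and $d/p\to0$. No entry need be zero, and none need be bounded. We call $s$ the number of large signals. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

**Theorem 1.** *Assume (T) and fix $\gamma\in[0,1)$. Along every sparse sequence,*

$$
R_\gamma(\theta)\sim R^*(\theta)+(1-\gamma)(as+b),\tag{1}
$$

*where $b=1$ in the one-group model and $b=a$ in the two-group model. Moreover,*

$$
R^*(\theta)+1\sim 1+s+\inf_{t>0}\Big\{\sum_i\theta_i^2\Pr(|y_i|\le t)+p\bar\Phi(t)\Big\}.\tag{2}
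$$

*Proof.* See Section 4. □

For $a=1$ the theorem has the following consequences along sparse sequences.

- The ratio of the horseshoe's risk to that of the two-group model tends to one.
- Both risks are at most $\{1+o(1)\}(2R^*+1)$, since (2) gives $s\le R^*+o(R^*+1)$. The factor 2 is attained when the nonzero entries are large enough.
- Thresholding at $w_i=1/2$ halves the excess, and lowers this factor to $3/2$.
- The pole of the horseshoe density has no effect at this order: a Cauchy prior gives the same risk.

Most risk theory for these priors concerns the worst case over a sparse class (van der Pas et al., 2014, 2017; Ghosh and Chakrabarti, 2017; Han, 2026). That risk can exceed the risk at a given $\theta$ by a logarithmic factor or more.

The closest result we know is Theorem 3.1 of Wakayama (2026). It treats the horseshoe and a Cauchy slab, allows unknown variance, and assumes that $\theta$ is exactly sparse with a polynomially small fraction of signals. When a fixed share of these exceed the detection threshold, it shows that the risk at the zero coordinates has the same order as the number of signals. For known variance, (1) gives the constant in the excess risk and needs none of these conditions on $\theta$.

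Comparison with an oracle at each $\theta$ is the ratio criterion of compound decision theory. Jiang and Zhang (2013) match the best soft threshold, whose risk may be larger than $R^*$ by a logarithmic factor. Jiang and Zhang (2009) match the best separable rule by estimating a whole prior, under a moment condition and provided the oracle risk exceeds a power of $\log p$. Our concern is the exact performance of the standard Bayes rules, which learn a single parameter.

## 2 Shrinkage with a Learned Global Parameter

### 2.1 A representation of the risk

To treat both models together, put $\rho=\tau^a$ in the one-group model. Let $f_\rho$ be the marginal density of one observation, and let $k_\rho(x)=E(\kappa\mid x,\rho)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $h$ and $\gamma$.

We use standard facts about monotone likelihood ratios (Karlin, 1968). By (T), the law of $\omega$ has monotone likelihood ratio in $\rho$, and the law of $|y_i|$ has monotone likelihood ratio in $\omega$. Hence $k_\rho(x)$ is nonincreasing in $\rho$ and in $|x|$, and $f_{\rho'}(x)/f_\rho(x)$ is nondecreasing in $|x|$ for $\rho'>\rho$. The posterior of $\rho$ therefore increases stochastically with each $|y_j|$. It follows that **$w_i$ is nondecreasing in every $|y_j|$**.

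For any prior on $\kappa$, and one observation $(x\mid\kappa)\sim N(0,1/\kappa)$, write

$$
W(x)=E(1-\kappa\mid x),\qquad D(x)=x^2E\{\kappa(1-\kappa)\mid x\},\qquad Q=D-W.
$$

Since $W'(x)=x\operatorname{Var}(\kappa\mid x)$,

$$
xW'=x^2W(1-W)-D.\tag{3}
$$

For $\delta(x)=xW(x)$ this gives $\delta(x)\{x-\delta(x)\}-\delta'(x)=Q(x)$. By the identity of Stein (1981),

$$
E[\delta(Y)\{\mu-\delta(Y)\}]=E\,Q(Y).\tag{4}
$$

We write $W_i,D_i,Q_i$ when the prior is the law of $\kappa_i$ given the other observations $y_{-i}$. These random functions are independent of $y_i$ in the sampling model, and $w_i=W_i(y_i)$.

**Lemma 2.** *(a) For $j=0,1,2$, as $x\to\infty$ and uniformly in $\rho\in(0,1]$,*

$$
f_\rho(x)E(\kappa^j\mid x,\rho)=\{c_j+o(1)\}\rho x^{-1-a-2j}+O\{\phi(x)\},
$$

*where $c_j>0$ and $c_1=(1+a)c_0$. Also $f_\rho(0)\ge(1-C\rho)\phi(0)$.*

*(b) For fixed $\rho$, and for any mixture over $\rho$, we have $0\le D\le CW$.*

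*Proof.* See Appendix A. Estimates of this kind are familiar from Polson and Scott (2011) and van der Pas et al. (2014). □

Two elementary facts will recur. For an even function $F$, conditioning on $|Y|$ gives

$$
E\{\mu YF(Y)\}=E\{|\mu Y|\tanh(|\mu Y|)F(Y)\}.\tag{5}
$$

For $|\mu|\le M$, the likelihood ratio $e^{-\mu^2/2}\cosh(\mu x)$ of $|Y|$ to $|Z|$ gives

$$
|EF(Y)-EF(Z)|\le\mu^2E\{(1+Z^2)e^{M|Z|}|F(Z)|\}.\tag{6}
$$

Now define

$$
B_i=E\{\theta_iy_i(1-w_i)\}=E\{\theta_i(\theta_i-\hat\theta_i)\},\qquad B=\sum_iB_i.
$$

By (5), $0\le B_i\le\theta_i^2$. By (4),

$$
R=B-\sum_iE\,Q_i(y_i).\tag{7}
$$

**Theorem 3.** *In the one-group model, for every $p$ and $\theta$,*

$$
R=B+E\Big\{E\Big(\frac{1-\tau^2}{1+\tau^2}\,\Big|\,y\Big)\Big\}.
$$

*Proof.* We have $\tau\partial_\tau\log N(x\mid0,1+\tau^2\lambda^2)=(1-\kappa)(\kappa x^2-1)$, and $Q_i(y_i)$ is the posterior mean of this expression at $x=y_i$. Let $\ell(\tau)$ be the marginal likelihood and $\pi$ the half-Cauchy density. Then

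$$
\sum_iQ_i(y_i)=\frac{\int\tau\ell'\pi\,d\tau}{\int\ell\pi\,d\tau}=-\frac{\int\ell\,(\tau\pi)'\,d\tau}{\int\ell\pi\,d\tau}.
$$

The boundary terms vanish because $\ell$ is bounded. Finally $(\tau\pi)'/\pi=(1-\tau^2)/(1+\tau^2)$. □

Integration by parts in a mixing variable is a classical device for spherical priors (Fourdrinier et al., 1998). Its value here is that zero coordinates contribute nothing to $B$.

### 2.2 Large observations

An observation is left almost unshrunk once enough observations are at least as large. The boundary below resembles that of false-discovery-rate thresholding (Abramovich et al., 2006).

**Lemma 4.** *For every $\eta>0$ there is $x_0$ such that the following holds in both models, for all $p$ and $y$. If $x=|y_i|\ge x_0$ and*

$$
n_i:=\#\{j:|y_j|\ge x\}\ge p\,e^{-x^2/2+\sqrt x},\tag{8}
$$

*then $y_i^2(1-w_i)\le1+a+\eta$.*

*Proof.* Put $\rho_0=e^{-x^2/2+\sqrt x/3}$ and $\rho_1=e^{-x^2/2+2\sqrt x/3}$. Let $\rho\le\rho_0$ and $\rho'\in[\rho_1/2,\rho_1]$.

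For large $x$, Lemma 2(a) gives $f_\rho(x)/f_{\rho'}(x)\le e^{-1}$. By monotonicity the same bound holds at all $n_i$ observations counted in (8). At every other observation the ratio is at most $f_\rho(0)/f_{\rho'}(0)\le e^{C\rho_1}$. The full likelihood ratio is thus at most $\exp(-n_i+Cp\rho_1)\le1$.

So $\Pr(\rho\le\rho_0\mid y)$ is at most the ratio of the prior masses of $(0,\rho_0]$ and $[\rho_1/2,\rho_1]$. This is at most $C(\rho_0/\rho_1)^{1/2}=o(x^{-2})$. Therefore

$$
x^2(1-w_i)\le x^2k_{\rho_0}(x)+o(1)=1+a+o(1).\qquad\square
$$

### 2.3 The posterior for the global parameter

**Lemma 5.** *Fix $\rho_0>0$ and a sparse sequence. There is $c=c(\rho_0)>0$ such that, eventually and outside an event of probability $e^{-cp}$,*

$$
\Pr(\rho>\rho_0\mid y')\le e^{-cp}
$$

*for every $y'$ obtained from $y$ by changing or deleting at most one coordinate.*

*Proof.* The score $S_\rho(x)=\rho\,\partial_\rho\log f_\rho(x)$ is nondecreasing in $|x|$. We claim that it is uniformly bounded, and that $ES_\rho(Z)\le-c$ for $\rho\ge\rho_0/2$.

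In the one-group model, $aS_\rho$ is the function $Q$ for fixed $\rho$. It is bounded by Lemma 2(b), and (4) gives $EQ(Z)=-E\{Z^2W(Z)^2\}\le-\{1-k_{\rho_0/2}(0)\}^2$.

In the two-group model, $S_\rho=1-\phi/f_\rho$ is bounded, and by Cauchy–Schwarz

$$
ES_\rho(Z)=-\int\frac{(\phi-f_\rho)^2}{f_\rho}\le-\rho^2\Big(\int|f_1-\phi|\Big)^2.
$$

Next, the average total variation distance between the laws of $y_j$ and $Z$ is at most $(d/p)^{1/2}\to0$. Fix $\epsilon>0$. Hoeffding's inequality at finitely many quantiles shows that, with exponentially small failure probability,

$$
p^{-1}\#\{j:|y_j|>t\}\le\Pr(|Z|>t)+\epsilon\quad\text{for all }t.
$$

For small $\epsilon$ this implies $\sum_jS_\rho(y'_j)\le-cp$ for all $\rho\ge\rho_0/2$ and all the stated $y'$. The log prior density of $\log\rho$ has bounded derivative on its support. Hence the posterior density $q$ of $\log\rho$ satisfies $q(u+\log2)\le e^{-cp}q(u)$ for $u\ge\log(\rho_0/2)$. Integrate over these $u$. □

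Since $k_\rho(K)\to1$ as $\rho\to0$, it follows that for fixed $K$ and $\epsilon>0$,

$$
\max_i\Pr\{W_i(K)>\epsilon\}=o(1/p).\tag{9}
$$

With $Z$ independent of $y$, splitting at $|Z|=K$ then gives, for fixed $M$,

$$
\max_iE\{(1+Z^2)^2e^{M|Z|}W_i(Z)\}\to0.\tag{10}
$$

The two-group model obeys an approximate version of Theorem 3.

**Lemma 6.** *In both models, along every sparse sequence, $R=B+b+o(R+d+1)$.*

*Proof.* For the one-group model, use Theorem 3 and Lemma 5.

For the two-group model, let $g=f_1$ be the slab marginal, and let $\tilde Q$ be the function $Q$ for the slab alone. By Lemma 2, $\tilde Q$ is bounded and tends to $a$. Also $\int\tilde Qg=0$, because $\kappa x^2$ has mean one given $\kappa$.

Let $\zeta_i$ be the odds of $\xi_i=1$ given $y_{-i}$, and put $P_i=\zeta_ig/(\phi+\zeta_ig)$. Then

$$
Q_i=P_i\tilde Q=aP_i(1-\phi/g)+P_i\psi,\qquad\psi=\tilde Q-a+a\phi/g.
$$

The function $\psi$ is bounded, vanishes at infinity, and has $\int\psi g=0$.

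Consider the first term, and let $N=\sum\xi_i$. Changing one of the $p-N$ zeros of $\xi$ to a one multiplies its prior probability by $(N+1)/(p-N)$. Hence

$$
\sum_iP_i(y_i)\frac{\phi(y_i)}{g(y_i)}=E\{(N+1)1(N<p)\mid y\},
$$

and so

$$
\sum_iP_i(y_i)\Big\{1-\frac{\phi(y_i)}{g(y_i)}\Big\}=-1+(p+1)\Pr(N=p\mid y).
$$

Given $N=p$, the law of $\rho$ is $\mathrm{Be}(p+1,1)$, so $\Pr(N=p\mid y)\le2\Pr(\rho>1/2\mid y)$. By Lemma 5, the last display has expectation $-1+o(1)$.

For the second term, condition on $y_{-i}$ and drop the index. Since $P\phi=\zeta g(1-P)$,

$$
E(P\psi)(Z)=-\zeta\int gP\psi,\qquad r(0,W)=-EQ(Z)=\zeta\int gP\tilde Q.
$$

As $\zeta\downarrow0$, the function $gP/\zeta$ increases to $g^2/\phi$, which is locally bounded and has infinite integral. The probability measure proportional to $gP$ therefore escapes to infinity. This proves $E(P\psi)(Z)=o\{r(0,W)\}$. We also have $\sup|P\psi|\to0$.

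For $|\mu|\le1$, use (6) together with

$$
r(0,W)\le e^{1/2}E\{Y^2W(Y)^2\}\le4\{r(\mu,W)+\mu^2\}.
$$

For $|\mu|>1$, use the supremum. Thus, uniformly in $\mu$ as $\zeta\to0$,

$$
|E(P\psi)(Y)|=o\{r(\mu,W)+\min(\mu^2,1)\}.
$$

By Lemma 5, $\max_i\Pr(\zeta_i>\epsilon)=o(1/p)$ for each $\epsilon>0$. Summing gives $\sum_iE(P_i\psi)(y_i)=o(R+d+1)$. Now apply (7). □

## 3 Comparison with Monotone Rules

### 3.1 The oracle

Fix a small $\eta>0$. Choose $M$ large given $\eta$, and then $t_0$ large given $M$. The constants $c,C$ do not depend on these choices. Put

$$
v(\mu,t)=\mu^2\Pr(|Y|\le t),\qquad u(\mu,t)=v(\mu,t)+1(|\mu|>M),\qquad t^+=t+t^{-1/4}.
$$

The *threshold* of a monotone weight $w$ is $\inf\{x:w(x)\ge\eta\}\in[0,\infty]$.

**Lemma 7.** *If $w$ has threshold $t$, then:*

*(a) $r(\mu,w)\ge c\min(\mu^2,1)$ and $r(\mu,w)\ge\bar\Phi(t\vee t_0)$ for all $\mu$;*

*(b) $r(\mu,w)\ge(1-C\eta)u(\mu,t)$ whenever $|\mu|>M$ or $t\ge t_0$.*

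*For all $\mu$ and all $t\ge t_0$:*

*(c) $u(\mu,t^+)\le(1+\eta)u(\mu,t)$;*

*(d) hard thresholding at $t^+$ has risk at most $(1+C\eta)u(\mu,t)+\eta\bar\Phi(t)$.*

*Proof.* See Appendix A. □

### 3.2 A bound for every dimension

Let $A=\{i:|\theta_i|>M\}$, $m=|A|$ and $U(t)=\sum_iu(\theta_i,t)$. Define

$$
G_\gamma=\sum_{i\notin A}\theta_i^2+\sum_{i\in A}E(\hat\theta_i^\gamma-\theta_i)^2.
$$

This would be the risk if every estimate outside $A$ were set to zero.

**Lemma 8.** *In both models, for all $p$, $\theta$ and $t\in[t_0,\infty]$,*

$$
B\le(1+C\eta)\{U(t)+am\}+\eta p\bar\Phi(t),\qquad G_\gamma\le(1+C\eta)U(t)+\eta p\bar\Phi(t).
$$

*Proof.* The case $t=\infty$ follows by a limit, so let $t$ be finite. For $i\notin A$ we have $B_i\le\theta_i^2\le(1+\eta)v(\theta_i,t)$.

Call $i$ *exceptional* if $|y_i|>t^+$ and (8) fails. The ranks $n_i$ are almost surely distinct. An exceptional index has

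$$
n_i<J:=p\exp\{-(t^+)^2/2+\sqrt{t^+}\},\qquad y_i^2\le4\log(p/n_i).
$$

Since $(t^+)^2/2\ge t^2/2+t^{3/4}$,

$$
\sum_{i\text{ exceptional}}y_i^2\le4\int_0^J\log(p/x)\,dx\le4J(t^+)^2\le\tfrac12\eta p\bar\Phi(t).\tag{11}
$$

For $i\in A$ let $E_i=\{|y_i-\theta_i|\le\eta|\theta_i|\}$. When $M$ is large, the complement of $E_i$ contributes at most $\eta$ to $B_i$ and to $E(\hat\theta_i^\gamma-\theta_i)^2$. On $E_i$ we have these upper bounds:

| Case | $\theta_iy_i(1-w_i)$ | $(\hat\theta_i^\gamma-\theta_i)^2$ |
|---|---|---|
| $\lvert y_i\rvert\le t^+$ | $(1+\eta)\theta_i^2$ | $\theta_i^2$ |
| $i$ exceptional | $2y_i^2$ | $2y_i^2$ |
| otherwise | $(1+a+\eta)/(1-\eta)$ | $(\lvert y_i-\theta_i\rvert+\eta)^2$ |

The last row uses Lemma 4, which for large $t_0$ also gives $w_i\ge\gamma$ and $|y_i|(1-w_i)\le\eta$. Take expectations, sum, and apply (11) and Lemma 7(c). □

**Theorem 9.** *Consider the one-group model under (T).*

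*(a) For every $\eta>0$ there is $\epsilon>0$ such that, for every monotone weight with $\inf_\mu r(\mu,w)\le\epsilon$, and for all $p$ and $\theta$,*

$$
R(\theta)\le(1+a+\eta)\sum_ir(\theta_i,w)+1.
$$

*(b) For all $p$ and $\theta$, $R(\theta)\le CR^*(\theta)+1$.*

*Proof.* Let $t$ be the threshold of $w$, and write $R_w=\sum_ir(\theta_i,w)$. If $t\ge t_0$, Lemma 7 gives $p\bar\Phi(t)\le R_w$ and $m\le U(t)\le(1+C\eta)R_w$. Theorem 3 and Lemma 8 then give $R\le(1+a+C\eta)R_w+1$. By Lemma 7(a), any $\epsilon<\bar\Phi(t_0)$ forces $t\ge t_0$. Rescaling $\eta$ proves (a).

For (b), fix $\eta$. It remains to treat $t<t_0$. Then $R_w\ge p\bar\Phi(t_0)$, while Lemma 8 at $t_0$ bounds $B$ by a constant multiple of $p$. □

**Corollary 10.** *For every $\eta>0$ there is $\epsilon>0$ with the following property. Suppose the $\theta_i$ are drawn independently from a centred scale mixture of normals, possibly with an atom at zero, whose Bayes risk per coordinate is $\bar r\le\epsilon$. Then for every $p$ the average risk of the horseshoe is at most $(2+\eta)p\bar r+1$.*

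*Proof.* The Bayes rule has a monotone weight with $\inf_\mu r(\mu,w)\le\bar r$. Integrate Theorem 9(a) over $\theta$. □

## 4 Estimation Risk

### 4.1 Proof of Theorem 1

Put $\Lambda=R^*+1$. Write $X\approx X'$ if eventually $|X-X'|\le C\eta\Lambda$. The plan is to evaluate $B$ and $G_\gamma$, recover the risk from fitted noise by subtraction, and then find the effect of thresholding on it.

**Step 1: upper bounds.** Lemma 7(a) gives $d\le CR^*$. Since $u(\mu,t)\le Ct^2\min(\mu^2,1)$, Lemma 7(d) at $t=\sqrt{2L}$ gives

$$
\Lambda\le CL(1+d)=CLe^{-L}p.\tag{12}
$$

Choose a weight with total risk at most $R^*+\eta$, and let $t$ be its threshold. Lemma 7(a) and (12) show that eventually $t\ge\sqrt L$ and $p\bar\Phi(t)\le\Lambda$. By Lemma 7(b), $m\le U(t)\le R^*+C\eta\Lambda$. Lemma 8 now gives

$$
B\le R^*+am+C\eta\Lambda,\qquad G_\gamma\le R^*+C\eta\Lambda.\tag{13}
$$

It follows from Lemma 6 that $R\le C\Lambda$.

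For any $t\ge\sqrt L$ we have $v(\mu,t)\ge\mu^2/3$ when $|\mu|\le\sqrt L$. Hence

$$
0\le m-s\le3M^{-2}\sum_iv(\theta_i,t).\tag{14}
$$

In particular $m\approx s$.

We can now prove (2). Let $I$ be the infimum there. With the threshold $t$ just chosen, Lemma 7(c) gives

$$
I+s\le U(t^+)+p\bar\Phi(t^+)\le R^*+C\eta\Lambda.
$$

By this bound and (12), any point that comes within $\eta$ of the infimum eventually exceeds $\sqrt L$. Lemma 7(d) and (14) at such a point give $R^*\le(1+C\eta)(I+s+\eta)$. Since $\eta$ is arbitrary, (2) follows.

**Step 2: small coordinates.** By (5) and (10), uniformly over $i\notin A$,

$$
0\le E(\theta_i\hat\theta_i^\gamma)\le\theta_i^2E(y_i^2w_i)=o(1)\,\theta_i^2.
$$

Hence $B_i=\{1-o(1)\}\theta_i^2$ for these $i$. Since $\sum_{i\notin A}\theta_i^2\le M^2d$,

$$
R_\gamma=G_\gamma+F_\gamma+o(\Lambda),\qquad F_\gamma:=\sum_{i\notin A}E(\hat\theta_i^\gamma)^2.\tag{15}
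$$

**Step 3: lower bounds.** Let $T_i$ be the threshold of $W_i$. It is independent of $y_i$. Given $y_{-i}$, the weight $W_i1(W_i\ge\gamma)$ is monotone and has threshold at least $T_i$. So for $i\in A$, Lemma 7(b) gives

$$
E(\hat\theta_i^\gamma-\theta_i)^2\ge(1-C\eta)Eu(\theta_i,T_i).\tag{16}
$$

Next use (5) to write $B_i$ as the expectation of $|\theta_iy_i|\tanh(|\theta_iy_i|)(1-w_i)\ge0$. On the event $E_i$ from Lemma 8, this variable has two lower bounds.

- If $|y_i|<T_i$, it is at least $(1-C\eta)\theta_i^2$.
- If $\Pr(\rho>1\mid y)\le\eta$, then $1-w_i\ge(1-\eta)k_1(y_i)$. By Lemma 2(a), the variable is then at least $(1-C\eta)(1+a)$.

The second condition has probability tending to one, by Lemma 5. We may assume $M^2\ge3/\eta$, so that when both bounds apply, the larger is at least $1-C\eta$ times their sum. Also $\theta_i^2\Pr(E_i^c)\le\eta$. Therefore, eventually and for all $i\in A$,

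$$
B_i\ge(1-C\eta)\{Eu(\theta_i,T_i)+a\}.\tag{17}
$$

We now replace the $T_i$ by one common threshold. At least half of the coordinates have $|\theta_j|\le1$. Choose one of them with $E(\hat\theta_j-\theta_j)^2\le2R/p$, and put $T=T_j$.

For $i\in A$, exchangeability gives

$$
T_i=\mathcal T(|y_j|,y_{-ij}),\qquad T=\mathcal T(|y_i|,y_{-ij})
$$

for one function $\mathcal T$, which is nonincreasing in its first argument. Since $|y_j|$ is stochastically smaller than $|y_i|$, the threshold $T_i$ is stochastically larger than $T$. Combining this with (16), (17) and Step 2,

$$
G_\gamma\ge(1-C\eta)EU(T),\qquad B\ge(1-C\eta)\{EU(T)+am\}.\tag{18}
$$

Lemma 7(a), applied given $y_{-j}$, shows that $E\bar\Phi(T\vee t_0)\le2R/p$. By (9), $\Pr(T\ge t_0)\to1$. On that event Lemma 7(d) gives $R^*\le(1+C\eta)U(T)+\eta p\bar\Phi(T)$. Thus

$$
\Pr(T\ge t_0)\,R^*\le(1+C\eta)EU(T)+2\eta R.
$$

Together with (13) and (18), this proves

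$$
G_\gamma\approx R^*,\qquad B\approx R^*+as.
$$

These conclusions hold also for $\gamma=0$. Comparing Lemma 6 with (15), we obtain

$$
F_0\approx as+b.\tag{19}
$$

**Step 4: thresholding.** It remains to show, for $0<\gamma<1$, that

$$
F_\gamma=(1-\gamma)F_0+o(\Lambda).\tag{20}
$$

By (6) and (10), replacing $y_i$ by an independent $Z$ in the $i$th term changes $F_\gamma$ and $F_0$ by $o(\Lambda)$. Define the Lipschitz function

$$
\Psi(w)=\begin{cases}(1-\gamma)w^2/(1-w),&w<\gamma,\\ \gamma w,&w\ge\gamma.\end{cases}
$$

For $w\ne\gamma$ it satisfies $0\le\Psi\le w^2$, $0\le\Psi'\le Cw$, and

$$
\Psi(w)-w(1-w)\Psi'(w)=w^2\{1(w\ge\gamma)-(1-\gamma)\}.
$$

Condition on $y_{-i}$, and write $W=W_i(Z)$ and $D=D_i(Z)$. The function $W_i$ is strictly increasing in $|x|$, so $W\ne\gamma$ almost surely. Stein's identity for $Z\Psi(W)$, followed by (3), gives

$$
E_Z\big[Z^2W^2\{1(W\ge\gamma)-(1-\gamma)\}\big]=E_Z\{\Psi(W)-D\Psi'(W)\}.
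$$

By Lemma 2(b), the right side is at most $CE_ZW^2$ in absolute value. For any fixed $K\ge1$,

$$
E_ZW^2\le K^{-2}E_Z(Z^2W^2)+W_i(K)^2.
$$

Suppose $W_i(K')\le1/4$, where $K'>K$. Then (3) gives $(\log W_i)'\ge3x/4-C/x$ on $[K,K']$, so

$$
E_Z(Z^2W^2)\ge W_i(K)^2\int_K^{K'}x^2e^{3(x^2-K^2)/4}(x/K)^{-2C}\phi(x)\,dx.
$$

The integral diverges as $K'\to\infty$. Fix $K'$ so that it exceeds $K^2$. By (9), the events $W_i(K')>1/4$ contribute $o(1)$ in total. Summing over $i\notin A$,

$$
|F_\gamma-(1-\gamma)F_0|\le CK^{-2}F_0+o(\Lambda).
$$

Since $K$ is arbitrary, (20) holds.

Finally, (15), (19) and (20) give $R_\gamma\approx R^*+(1-\gamma)(as+b)$. The right side is at least $c\Lambda$, and $\eta$ is arbitrary. This proves (1). □

### 4.2 Three examples

The following designs are modelled on the experiments of Carvalho et al. (2008). In each case $a=1$, and the conclusion holds for both models.

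**Fixed signals.** Hold the nonzero entries fixed and add zeros. Eventually $s=0$, and (2) gives $R^*\to\|\theta\|^2$. Hence $R\to\|\theta\|^2+1$.

**Power-law decay.** Fix $\alpha>0$ and let $\theta_i=(k/i)^{1/\alpha}$, where $k\to\infty$ and $k/p\to0$. Then $s\le kL^{-\alpha/2}$ and $R^*\ge ck$, so $R/R^*\to1$. Knowing the signal gives the oracle no first-order advantage.

**Evenly spaced signals.** Let $\ell=\log(p/k)\to\infty$ and $\nu=\beta(2\ell)^{3/2}/3$, with $\beta>0$ fixed and $k\ge\nu$. Take $\theta_i=\nu i/k$ for $i\le k$, and zero otherwise.

Here $s\sim k$, and $\sum_iv(\theta_i,t)\sim kt^3/(3\nu)$ for $t$ of order $\sqrt\ell$. The term $p\bar\Phi(t)$ is $o(k)$ at $t=\sqrt{2\ell}$, and is of larger order than $k$ at any fixed smaller multiple of that value. So (2) gives $R^*\sim k(1+1/\beta)$, and

$$
\frac{R}{R^*}\to\frac{1+2\beta}{1+\beta}.
$$

In this design the ratio moves from 1 to 2 when the signals reach size $\ell^{3/2}$, well beyond the detection threshold $\sqrt{2\ell}$.

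## 5 Estimation of the Slab Scale

Theorem 1 holds the slab fixed. Carvalho et al. (2008) also learn its scale. At unit error variance their slab has marginal density $g(x/z)/z$, where

$$
g(x)=\frac{1-e^{-x^2/2}}{\sqrt{2\pi}\,x^2},\qquad z^2=\frac{1+\tau^2}{2},
$$

and $\tau$ has a $C(1,1)$ prior restricted to $\tau\ge1$. Theorem 1 cannot be extended to that model.

**Theorem 11.** *For every $p\ge3$, the posterior mean under this two-group model has unbounded risk on vectors with three nonzero entries.*

*Proof.* Let $\theta=(\nu,\nu,\mu,0,\dots,0)$. Hold $\mu$ and the noise fixed, and let $\nu\to\infty$. The slab marginal is of order $\tau/(\tau^2+x^2)$, and the prior density of $\tau$ is of order $\tau^{-2}$.

Up to a constant, the configurations with $\xi_3=1$ contribute at most

$$
\int_1^\infty\Big\{\frac{\tau^2}{(\tau^2+\nu^2)^2}+e^{-\nu^2/4}\Big\}\tau^{-3}\,d\tau=O(\nu^{-4}\log\nu)
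$$

to the marginal density of $y$. The configuration $\xi=(1,1,0,\dots,0)$, with $\tau\in[\nu,2\nu]$, contributes at least a constant times $\nu^{-3}$. Hence $\Pr(\xi_3=1\mid y)\to0$ and $\hat\theta_3\to0$.

By Fatou's lemma the lower limit of the risk is at least $\mu^2$, and $\mu$ is arbitrary. □

Two very large signals thus hide a third of any fixed size. The effect is a relative of the conditional Lindley paradox of Som et al. (2016), and it occurs here despite the slab's heavy tails. Theorem 9(b) rules out such behaviour for the horseshoe.

## 6 Final Remarks

The excess in (1) is fitted noise. Each large signal raises the learned global parameter, and with it the weight of every other observation. By (19), the total cost is $a$ units per signal in either model. Step 4 shows that this cost is spread uniformly over the values of the weight, which is why a cutoff at $\gamma$ removes the fraction $\gamma$ of it.

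Our results assume a known error variance. Theorem 1 gives no rate of convergence, and it compares risks, not individual weights. The sharp constant is established only for sparse signals. For arbitrary $\theta$, Theorem 9(b) gives a finite constant whose best value we have not determined.

## References

F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *The Annals of Statistics*, 34:584–653, 2006.

C. M. Carvalho, N. G. Polson, and J. G. Scott. The horseshoe estimator for sparse signals. Manuscript, October 2008.

D. Fourdrinier, W. E. Strawderman, and M. T. Wells. On the construction of Bayes minimax estimators. *The Annals of Statistics*, 26:660–671, 1998.

P. Ghosh and A. Chakrabarti. Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. *Bayesian Analysis*, 12:1133–1161, 2017.

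D. Han. Higher-order risk comparisons of oracle-calibrated global–local priors. arXiv:2610.24352, 2026.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *The Annals of Statistics*, 37:1647–1684, 2009.

W. Jiang and C.-H. Zhang. Adaptive threshold estimation by FDR. arXiv:1312.7840, 2013.

I. M. Johnstone and B. W. Silverman. Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *The Annals of Statistics*, 32:1594–1649, 2004.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

N. G. Polson and J. G. Scott. Shrink globally, act locally: Sparse Bayesian regularization and prediction. In *Bayesian Statistics 9*. Oxford University Press, 2011.

A. Som, C. M. Hans, and S. N. MacEachern. A conditional Lindley paradox in Bayesian linear models. *Biometrika*, 103:993–999, 2016.

C. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9:1135–1151, 1981.

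S. van der Pas, B. Kleijn, and A. van der Vaart. The horseshoe estimator: Posterior concentration around nearly black vectors. *Electronic Journal of Statistics*, 8:2585–2618, 2014.

S. van der Pas, B. Szabó, and A. van der Vaart. Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics*, 11:3196–3225, 2017.

T. Wakayama. Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493, 2026.

## A Proofs

*Proof of Lemma 2.* Put $H(\lambda)=\lambda^{1+a}h(\lambda)/c_h$. The function $\log H(e^u)$ is concave and tends to zero as $u\to\infty$, so $H$ increases to one. On $\omega>0$ the prior density of $\omega$ is

$$
c_h\,\rho\,\omega^{-1-a}H(\omega/\tau),
$$

where $\tau=1$ in the two-group model. For $\rho\le1$ we have $H(\omega)\le H(\omega/\tau)\le1$.

For (a), split the prior expectation of $\kappa^jN(x\mid0,1/\kappa)$ into three ranges.

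- On $0\le\omega\le1/x$ we have $\kappa x^2\ge x^2-1$, so the contribution is $O\{\phi(x)\}$.
- The range $1/x<\omega\le1$ contributes $O(\rho x^ae^{-x^2/4})$.
- On $\omega>1$, substitute $\omega=x/z$ and divide by $\rho x^{-1-a-2j}$. The integrand is dominated by $Cz^{a+2j}e^{-z^2/4}$.

The last integral converges, uniformly in $\rho$, to

$$
c_j=c_h\int_0^\infty z^{a+2j}\phi(z)\,dz.
$$

Integration by parts gives $c_1=(1+a)c_0$. Finally, since $a<2$,

$$
1-f_\rho(0)/\phi(0)\le E\{\min(\omega^2,1)\mid\rho\}\le C\rho.
$$

For (b), fix $\rho$. Then $D(x)/W(x)$ is $x^2$ times the mean of $\kappa$ under the density proportional to

$$
(1-\kappa)\,N(x\mid0,1/\kappa)\,\omega^{-1-a}H(\omega/\tau),\qquad\omega>0.
$$

Removing the nondecreasing factor $H$ can only increase this mean, and the density remains integrable because $a<2$. The resulting bound is free of $\rho$ and continuous in $x$. It tends to $1+a$ by the substitution above, the range $\omega\le1$ contributing $O(e^{-x^2/4})$. It is therefore bounded. Averaging over the posterior of $\rho$ gives the statement for mixtures. □

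*Proof of Lemma 7.* By symmetry take $\mu\ge0$. We first show that for $\mu\ge K>0$,

$$
E\big[\{Yw(|Y|)-\mu\}^2;\,|Z|\le K\big]\ge E(Z^2;|Z|\le K)\,\frac{\mu^2}{1+\mu^2}.\tag{21}
$$

Let $x_*=\inf\{x>0:xw(x)\ge\mu\}$ and $q=\mu/x_*\in[0,1]$. By monotonicity, $w\le q$ to the left of $x_*$ and $w\ge q$ to the right. Hence $|xw(x)-\mu|\ge|qx-\mu|$ for all $x>0$. The left side of (21) is thus at least

$$
q^2E(Z^2;|Z|\le K)+(1-q)^2\mu^2\Pr(|Z|\le K).
$$

Use $\Pr(|Z|\le K)\ge E(Z^2;|Z|\le K)$ and minimize over $q$.

(a) For $\mu\ge1$, (21) with $K=1$ gives $r(\mu,w)\ge c\ge\bar\Phi(t_0)$. For $\mu\le1$, the loss is at least $\mu^2$ when $Y<0$. It is at least one when $|Y|>t\vee t_0$, provided $t_0\ge2/\eta$. These facts give both bounds.

(b) Suppose first that $\mu\le M$ and $t\ge t_0$. By (5),

$$
E\{\mu Yw(|Y|)\}\le\eta\mu^2+\mu^2E(Y^2;|Y|\ge t)\le2\eta\mu^2.
$$

So $r(\mu,w)\ge(1-4\eta)\mu^2$.

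Now suppose that $\mu>M$. When $|Y|<t$ and $|Y|\le2\mu$, the loss is at least $(1-2\eta)^2\mu^2$. The event $|Y|<t$ therefore contributes at least $(1-4\eta)v(\mu,t)-\eta$ to the risk.

Choose $K$, before $M$, so that $E(Z^2;|Z|\le K)\ge1-\eta$. If $t>\mu-K$, then $v(\mu,t)\ge\mu^2\bar\Phi(K)/2\ge1/\eta$, and the contribution just found suffices. If $t\le\mu-K$, the event $|Z|\le K$ is disjoint from $|Y|<t$, and by (21) it contributes a further $1-2\eta$ at least.

(c) Put $z=(\mu-t)_+$. If $z\le t^{1/8}$, then

$$
\Pr(|Y|\le t)\ge\frac{c\,\phi(z)}{1+z},\qquad\Pr(t<|Y|\le t^+)\le2t^{-1/4}\phi(z)e^{zt^{-1/4}}.
$$

So $v(\mu,t^+)\le(1+Ct^{-1/8})v(\mu,t)$. If $z>t^{1/8}$, then $u(\mu,t)\ge1$, while $v(\mu,t^+)\le\mu^2\bar\Phi(\mu-t^+)$ tends to zero uniformly as $t\to\infty$.

(d) The risk equals $v(\mu,t^+)+\chi(\mu)$, where

$$
\chi(\mu)=\int_{|x|>t^+}(x-\mu)^2\phi(x-\mu)\,dx\le1.
$$

For $\mu>M$, apply (c). The function $\chi$ is even. As $t\to\infty$, its second derivative tends to zero uniformly on $[-M,M]$, and $\chi(0)=o\{\bar\Phi(t)\}$. So for $\mu\le M$ we have $\chi(\mu)\le\eta\bar\Phi(t)+\eta\mu^2$ and $\mu^2\le2v(\mu,t)$. Applying (c) again completes the proof. □
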